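# LOWER BOUNDS FOR CHANCE CONSTRAINED SPANNING TREES AND MATROID BASES

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of Ishii, Shiode and Nishida, in which a spanning tree with independent normal edge costs is optimized together with the probability level of a chance constraint. They suggested that changing the level and the tree in turn might be faster than a parametric search. We bound the number of rounds of this alternation, the number of its fixed points, and the number of subproblems solved by any exact algorithm that knows the feasible set only through the subproblems. For graphs with $n$ vertices and $2n\le m\le n^2/\log n$ edges, each number can be $\Omega(m\log n)$. For matroids of large rank $r$ with $m\ge 2r$ elements, the worst case of each is $\Theta(mr^{1/3})$. Finally, in the same range, every algorithm for general matroids needs $\Omega(mr^{1/3})$ independence queries, even with randomization.

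## 1. Introduction

Ishii, Shiode and Nishida [9] solved the chance constrained spanning tree problem by listing the solutions of a parametric minimal spanning tree problem. They left open whether an algorithm that changes the level and the tree in turn would do better. The parametric list can now be computed in $O(mn\log n)$ time [7]. For matroids its worst case length is $\Theta(mr^{1/3})$ [3,5], and for graphs its length can be $\Omega(m\log n)$ [6].

A long list does not by itself make one solution hard to find, and some other problems are solved without computing the list [2]. Local optima of mean-risk problems are studied in [1,11], but we know of no superlinear lower bound for the quantities treated here. This paper proves such bounds. The difficulty is that the objective function is prescribed, so many solutions must be placed accurately along one given curve using only $2m$ numbers.

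Section 2 states the problem and the algorithms. Section 3 relates the problem to a quadratic problem and shows how to join small examples into a large one. Section 4 converts any parametric spanning tree example into examples of our problem, which gives the bound $\Omega(m\log n)$ for $2n\le m\le n^2/\log n$. Section 5 gives the tight bounds for matroids. It also proves that $\Omega(mr^{1/3})$ independence queries are necessary on transversal matroids, although $m$ queries suffice when the costs are constants. The examples can be placed near any prescribed level, except that the fixed points for graphs are obtained near the level $1/2$. Section 6 lists what remains open.

## 2. Problem Formulation

Let $M$ be a matroid with $m$ elements and rank $r$. The spanning trees of a connected graph with $n$ vertices are the bases of such a matroid, with $r=n-1$. Element $e$ has a normal cost with mean $\mu_e$ and variance $\sigma_e^2>0$, and the costs are independent. For a base $X$ put
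$$E(X)=\sum_{e\in X}\mu_e,\qquad D(X)=\Big(\sum_{e\in X}\sigma_e^2\Big)^{1/2}.$$
Let $F$ be the standard normal distribution function and let $\lambda>0$. For the level $\alpha=F(q)$, the deterministic equivalent problem of [9] and its two subproblems are as follows.

$P$: Minimize $g(X,q)=E(X)+qD(X)-\lambda F(q)$ over bases $X$ and $q>0$.

$P^q$: Minimize $E(X)+qD(X)$ over bases $X$.

$P^q_R$: Minimize $RE(X)+qD(X)^2$ over bases $X$.

In the subproblems we allow $q\ge0$ and $R\ge0$, not both zero. We assume $\lambda>\sqrt{2\pi}D(X)$ for all $X$, as is the case in all our examples. Then the best $q$ for $X$ is
$$q(X)=\sqrt{\log\frac{\lambda^2}{2\pi D(X)^2}}.$$
We call $q$ a *fixed point* if $q=q(X)$ for an optimal solution $X$ of $P^q$. Every optimal $q$ is a fixed point [9, Theorem 4].

The alternation is not specified in [9], so we treat its two natural forms.

**[Algorithms 1 and 2]**

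Step 0: Let $X$ be a base minimizing $E$.

Step 1: Set $q\leftarrow q(X)$. Find an optimal solution $X'$ of $P^q$ (Algorithm 1) or of $P^q_{2D(X)}$ (Algorithm 2).

Step 2: If $D(X')=D(X)$, stop. Otherwise set $X\leftarrow X'$ and return to Step 1.

A *round* is one execution of Step 1. These algorithms need not stop at an optimum of $P$.

To cover exact methods, such as alternation combined with bisection or branch and bound, we define an *oracle algorithm*. It is given $\lambda$ and makes *calls*. A call specifies a problem $P^q$ or $P^q_R$ and returns an optimal solution with its values $E$ and $D$. The algorithm may be randomized, and it outputs one of the returned solutions. It uses no other property of the feasible set. That is, its output must be optimal for $P$ with probability at least $2/3$ for every finite set of solutions, whatever their values $E$ and $0<D<\lambda/\sqrt{2\pi}$.

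Let $B$ be the number of breakpoints of the concave function $Z(\rho)=\min_X\{E(X)+\rho D(X)^2\}$ for $\rho>0$. Dey [3] proved that $B=O(mr^{1/3})$ for every matroid. The following upper bounds are routine.

**Property 1.** There are at most $B+1$ fixed points. Algorithms 1 and 2 take at most $3B+2$ rounds. Some oracle algorithm makes $O(B+1)$ calls.

Proof: Let $X$ solve $P^q$ with $q>0$. For every $Y$ we have $D(Y)\le (D(Y)^2+D(X)^2)/(2D(X))$, with equality only if $D(Y)=D(X)$. Hence $X$ solves $P^q_{2D(X)}$, and all solutions of that problem have the same $D$. Thus $E(X)+\rho D(X)^2$ is one of the $B+1$ linear pieces of $Z$. This bounds the fixed points. The method of [4] finds all pieces with $O(B+1)$ calls, so it solves $P$.

Both $q(X)$ and $q(X)/(2D(X))$ decrease strictly with $D(X)$. A larger $q$ or $q/R$ never gives an optimal solution with larger $D$. So $D$ is strictly monotone along a run until the last round. Algorithm 1 therefore takes at most $B+2$ rounds. In Algorithm 2, the ratio $q/R$ meets each breakpoint at most once and the interior of each piece at most twice. □

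## 3. A Quadratic Problem and Its Relation to P

A *system* is a finite set of solutions with two real functions $a$ and $Q$. Weights $a_e,b_e$ of any sign on a matroid define a system on its bases by
$$a(X)=\sum_{e\in X}a_e,\qquad b(X)=\sum_{e\in X}b_e,\qquad Q(X)=b(X)-\tfrac12a(X)^2.$$
For a system and a number $0<\theta\le1$, put
$$\Gamma_\theta(X,u)=Q(X)+\tfrac\theta2\,(u-a(X))^2.$$
Let $\Theta(u)$ be the set of values $a(X)$ of the minimizers of $\Gamma_\theta(\cdot,u)$.

**Property 2.** If $u<u'$, then $\max\Theta(u)\le\min\Theta(u')$.

Proof: Let $X$ and $X'$ be minimizers for $u$ and $u'$. Adding the two optimality inequalities gives $\theta(u'-u)(a(X')-a(X))\ge0$. □

We use the following notions, each relative to $\theta$.

(a) A system is *$K$-slow* if every sequence with $u_0\le\min a$ and $u_{l+1}\in\Theta(u_l)$ satisfies $u_0<u_1<\dots<u_K$. A *ladder of length $N$* is a sequence $\min a=v_0<\dots<v_N$ with $\Theta(v_l)=\{v_{l+1}\}$ for $l<N$.

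(b) A value $v$ is *stationary* if $\Theta(v)=\{v\}$.

(c) An open interval $(u^-,u^+)$ is a *gap* if there are a number $h$ and solutions $X^-,X^+$ with $a(X^-)<h<a(X^+)$ such that, for both signs,
$$Q(X^\pm)-\min Q<\tfrac\theta2\big\{(u^\pm-h)^2-(u^\pm-a(X^\pm))^2\big\}.\tag{3.1}$$

The left side of (3.1) is nonnegative, so (3.1) remains true when $\theta$ is replaced by $1$.

Now fix $q_0>0$, and put $\gamma=q_0+1/q_0$ and $\theta_0=1/(1+q_0^2)$. Given weights $a,b$ on a matroid of rank $r$, define an instance of $P$ by
$$\mu_e=1+q_0\varepsilon a_e+\gamma\varepsilon^2b_e,\qquad \sigma_e^2=\frac1r-2\varepsilon a_e,\qquad \lambda=\sqrt{2\pi}\,e^{q_0^2/2}.\tag{3.2}$$
For small $\varepsilon>0$ the means and variances are positive and $\lambda>\sqrt{2\pi}D(X)$. Define the *position* $u$ of a subproblem by $q=q_0+\varepsilon u/q_0$ for $P^q$, and by $q/R=(q_0+\gamma\varepsilon u)/2$ for $P^q_R$. For $R=0$ the position is $+\infty$.

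The following facts hold as $\varepsilon\to0$ with $u$ bounded. (See the Appendix.) Objectives are taken up to an additive constant and a positive factor.

(3.3) At position $u$, the objective of $P^q$ is $\Gamma_{\theta_0}(X,u)+O(\varepsilon)$, and that of $P^q_R$ is $\Gamma_1(X,u)$.

(3.4) Both $P^{q(X)}$ and $P^{q(X)}_{2D(X)}$ have position $a(X)+O(\varepsilon)$.

(3.5) The objective $g(X,q(X))$ of $P$ is $Q(X)+O(\varepsilon)$.

By (3.4) all levels $F(q(X))$ tend to $F(q_0)$. We say that the instance is *near the level* $F(q_0)$.

**Lemma 1.** Let weights $a,b$ be given on a minor $M$ of a matroid $\hat M$. There is an instance of $P$ on $\hat M$, near the level $F(q_0)$, with the following properties.

(a) If the system on $M$ is $K$-slow for $\theta_0$, then Algorithm 1 takes at least $K$ rounds. If it is $K$-slow for $\theta=1$, then Algorithm 2 does. Ties may be broken arbitrarily.

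(b) If it has $K$ stationary values for $\theta_0$, then there are at least $K$ fixed points.

(c) If it has $K$ disjoint gaps for $\theta_0$, then every oracle algorithm makes at least $2K/3$ calls in expectation.

Proof: Obtain $M$ by contracting an independent set $C$ and deleting a coindependent set $C'$. Put $a_e=0$ on $C\cup C'$, $b_e=-H$ on $C$ and $b_e=H$ on $C'$. The values of $a$ do not depend on $H$. For large $H$, every minimizer of $Q$, or of $\Gamma_\theta(\cdot,u)$ with $u$ a value of $a$, contains $C$ and avoids $C'$. So $\Theta$ is unchanged at these $u$, and gaps remain gaps. Apply (3.2). There are finitely many bases, so for small $\varepsilon$ all strict comparisons used below survive the errors $O(\varepsilon)$.

(a) A base minimizing $E$ minimizes $a$ on $\hat M$, so its value is at most the minimum of $a$ on $M$. By (3.3) and (3.4), every round has $a(X')\in\Theta(a(X))$. The algorithm stops only when $a(X')=a(X)$.

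(b) Let $v=a(X)$ be stationary. Every optimal solution of $P^{q(X)}$ has value $v$, and hence has the same $D$ as $X$. So $q(X)$ is a fixed point. Different $v$ give different fixed points.

(c) Take one gap and add a new solution $Y$ with $a(Y)=h$ and $Q(Y)=\min Q-\delta$. Put $b(Y)=Q(Y)+h^2/2$. Define $E(Y)$ and $D(Y)$ by the formulas that hold for bases,
$$E=r+q_0\varepsilon a+\gamma\varepsilon^2b,\qquad D^2=1-2\varepsilon a.$$
For small $\delta>0$, (3.1) gives $\Gamma_\theta(X^\pm,u^\pm)<\Gamma_\theta(Y,u^\pm)$ for both $\theta=\theta_0$ and $\theta=1$. For small $\varepsilon$, therefore, $X^\pm$ is strictly better than $Y$ in both subproblems at position $u^\pm$.

Since $D(X^-)>D(Y)>D(X^+)$, the solution $X^-$ remains better than $Y$ at all smaller positions, and $X^+$ remains better at all larger ones. Thus $Y$ can be returned only at a position inside the gap. But by (3.5), $Y$ is the only optimal solution of the enlarged problem. On that problem the algorithm must make a call inside the gap with probability at least $2/3$.

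Let the oracle break ties in the same way on both problems. The two runs then coincide up to the first such call, so the probability is the same on the original problem. Sum over the $K$ disjoint gaps. □

Next we join several systems. Let $M$ carry three weights $a,b,w$, and let numbers $t_1<\dots<t_k$ and $\kappa_1,\dots,\kappa_k$ be given. Put $W_j=\min_X\{w(X)-t_ja(X)\}$, and let $\mathcal F_j$ be the set of bases attaining this minimum. The $j$th *local system* is $\mathcal F_j$ with the functions
$$a_j(X)=a(X)+\kappa_j,\qquad Q_j(X)=b(X)-\tfrac12a_j(X)^2.$$

Let $M'$ be the direct sum of $M$ and $k$ parallel elements $e_1,\dots,e_k$. Its bases are the sets $X+e_j$. For numbers $L,C_1,\dots,C_k$, put $a'=a$ and $b'=Lw+b$ on $M$, and
$$a'(e_j)=Lt_j+\kappa_j,\qquad b'(e_j)=C_j+\tfrac12L^2t_j^2+Lt_j\kappa_j-LW_j.$$
Expanding the square gives, for every base $X$ of $M$,
$$\begin{aligned}a'(X+e_j)&=Lt_j+a_j(X),\\ Q'(X+e_j)&=C_j+Q_j(X)+L\{w(X)-t_ja(X)-W_j\}.\end{aligned}\tag{3.6}$$
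So for large $L$ the single element $e_j$ selects the whole $j$th local system.

**Lemma 2.** Fix $\theta$. In each of the following cases, $L$ and the $C_j$ can be chosen to give the stated conclusion.

(a) If every local system has a ladder of length $N$, then the system on $M'$ is $kN$-slow.

(b) If every local system has $N$ stationary values, then the system on $M'$ has $kN$.

(c) If every local system has $N$ disjoint gaps, then the system on $M'$ has $kN$.

Proof: Let $I$ be a bounded interval containing all values $a_j(X)$, for all bases $X$ of $M$, and all the given gaps. Take $L$ so large that the intervals $I_j=Lt_j+I$ have disjoint closures. By (3.6) we may also require that, for $u\in I_j$, every minimizer $X$ of $\Gamma'_\theta(X+e_j,u)$ lies in $\mathcal F_j$, and likewise for $Q'(X+e_j)$. These conditions do not involve the $C_j$.

For (c), take $C_j=-\min_{\mathcal F_j}Q_j$. Then $\min Q'=0$, and the local gaps translated by $Lt_j$ are disjoint gaps.

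For (a) and (b), put $\phi_j(u)=\min_X\Gamma'_\theta(X+e_j,u)-\theta u^2/2$. This function is piecewise linear with slopes in $-\theta I_j$, so $\phi_j-\phi_{j+1}$ is strictly increasing. Given $\omega_1<\dots<\omega_{k-1}$, we can choose $C_2,\dots,C_k$ successively so that this difference vanishes at $\omega_j$. Put $\omega_0=-\infty$ and $\omega_k=\infty$. For $\omega_{j-1}<u<\omega_j$, all minimizers then contain $e_j$. If also $u\in I_j$, then
$$\Theta'(u)=Lt_j+\Theta_j(u-Lt_j).\tag{3.7}$$
Placing $\omega_j$ between $I_j$ and $I_{j+1}$ proves (b).

For (a), let $v_{j,0}<\dots<v_{j,N}$ be the $j$th ladder translated by $Lt_j$. For $j<k$, place $\omega_j$ below $v_{j,N}$ and above all smaller values of $a'$. By (3.7), $\Theta'(v_{j,l})=\{v_{j,l+1}\}$ for $l<N$.

Let $u<v_{k,N}$ be a value of $a'$, say $u\in I_j$. We claim that $\min\Theta'(u)>u$. If $u\ge v_{j,N}$, the minimizers contain $e_{j+1}$. If $v_{j,l}\le u<v_{j,l+1}$, Property 2 gives $\min\Theta'(u)\ge v_{j,l+1}$. If $u<v_{j,0}$, then (3.7) gives $\min\Theta'(u)\ge v_{j,0}$. This proves the claim, which is also trivially true for $u<\min a'$.

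Hence a sequence starting at $u_0\le\min a'$ increases strictly until it reaches $v_{k,N}$. By Property 2, a term at most $v_{j,l}$ is followed by a term at most $v_{j,l+1}$. So the sequence visits each of the $kN$ disjoint intervals $(v_{j,l},v_{j,l+1}]$. □

## 4. Lower Bounds for Spanning Trees

Let $G_0$ be a connected graph with edge weights $w^0_e-ta^0_e$. Let $t_1<\dots<t_k$ be breakpoints of the weight of its minimal spanning tree, as a function of $t$. Among the minimal trees at $t_j$, let $A_j$ and $A_j-\Delta_j$ be the largest and smallest values of $a^0$. Then $\Delta_j>0$.

We have no control over the $\Delta_j$. We overcome this by using copies of $G_0$ on very different scales. Choose
$$0<\eta<\tfrac14\min_j\{\theta,\ \theta\Delta_j,\ 1/\Delta_j\}.\tag{4.1}$$
Let $G$ consist of $N$ copies of $G_0$ joined at one vertex. On copy $i=1,\dots,N$ put
$$a=\eta^{2i}a^0,\qquad w=\eta^{2i}w^0,\qquad b=-\tau_i\eta^{2i}a^0,$$
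where $\tau_i$ is specified below. Put $\kappa_j=-A_j\sum_i\eta^{2i}$.

**Lemma 3.** If $\tau_i=\eta^{2i-1}$, then every local system has a ladder of length $N$ and at least $N/2$ disjoint gaps. If $\tau_i=\eta^{2i+1}$ and $1-\theta\le\eta^2$, then every local system has $N$ stationary values.

Proof: Fix $j$ and write $\Delta=\Delta_j$. A member of $\mathcal F_j$ consists of one minimal tree $X_i$ at $t_j$ in each copy, chosen independently. Put $\xi_i=\eta^{2i}(A_j-a^0(X_i))$ and $\xi=\sum_i\xi_i$. Then $0\le\xi_i\le\Delta\eta^{2i}$, and both ends are attained. Dropping a constant from $Q_j$, we have
$$a_j=-\xi,\qquad Q_j=\sum_i\tau_i\xi_i-\tfrac12\xi^2.$$
Put $v_l=-\Delta\sum_{i>l}\eta^{2i}$ for $0\le l\le N$. Then $v_0=\min a_j$, and $\Delta\eta^{2l+2}\le|v_l|\le2\Delta\eta^{2l+2}$ for $l<N$.

For $u\le0$, the derivative of $\Gamma_\theta$ with respect to $\xi_i$ is $\tau_i-\theta|u|-(1-\theta)\xi$. Suppose that
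$$\tau_i<\theta|u|\quad(i>i_0),\qquad \tau_i>\theta|u|+2(1-\theta)\Delta\eta^{2i}\quad(i\le i_0).\tag{4.2}$$
By the first condition, a minimizer has $\xi_i=\Delta\eta^{2i}$ for $i>i_0$. If the least index $i$ with $\xi_i>0$ were at most $i_0$, then $\xi\le2\Delta\eta^{2i}$, and lowering $\xi_i$ to $0$ would be an improvement by the second condition. So (4.2) implies $\Theta_j(u)=\{v_{i_0}\}$.

(Ladder) Let $\tau_i=\eta^{2i-1}$, $u=v_l$ with $l<N$, and $i_0=l+1$. For $i>i_0$ we have $\tau_i\le\eta^{2l+3}<\theta|u|$. For $i\le i_0$ the right side of the second condition is at most $2\Delta\eta^{2i}<\tau_i$. Hence $\Theta_j(v_l)=\{v_{l+1}\}$.

(Stationary values) Let $\tau_i=\eta^{2i+1}$, $u=v_l$ with $l<N$, and $i_0=l$. For $i>i_0$ we again have $\tau_i\le\eta^{2l+3}<\theta|u|$. For $i\le i_0$ the right side is at most $4\Delta\eta^{2i+2}<\tau_i$, because $1-\theta\le\eta^2$. Hence $\Theta_j(v_l)=\{v_l\}$.

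(Gaps) Let $\tau_i=\eta^{2i-1}$. Since $\tau_i>2\Delta\eta^{2i}$, the least index argument shows that $Q_j$ has its minimum $0$ at $\xi=0$. For odd $i$ put
$$u^-=-\eta^{2i-2},\qquad h=-\eta^{2i+1},\qquad u^+=-\eta^{2i+2}.$$
These open intervals are disjoint. Let $X^+$ have $\xi=0$, and let $X^-$ have $\xi=\xi_i=\Delta\eta^{2i}$. Then $a_j(X^-)<h<a_j(X^+)$. For $X^+$, (3.1) holds because $\eta<1/2$. For $X^-$, the left side of (3.1) is at most $\Delta\eta^{4i-1}$. The right side is
$$\tfrac\theta2\,\eta^{4i-2}(\Delta-\eta)(2-\eta^3-\Delta\eta^2)\ \ge\ \tfrac\theta4\,\Delta\eta^{4i-2},$$
which is larger by (4.1). □

**Theorem 1.** Suppose a connected simple graph with $n_0$ vertices and $m_0$ edges has a parametric minimal spanning tree with at least $k\ge1$ breakpoints. Then for every $N\ge1$ there is a connected simple graph, with at most $Nn_0+2\lceil\sqrt k\rceil$ vertices and $Nm_0+3k$ edges, that carries instances of each of the following kinds.

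(a) A prescribed one of Algorithms 1 and 2 takes at least $Nk$ rounds.

(b) There are at least $Nk$ fixed points.

(c) Every oracle algorithm makes at least $Nk/3$ calls in expectation.

The instances in (a) and (c) exist near every level in $(1/2,1)$, and those in (b) near all levels sufficiently close to $1/2$. The same holds for every connected graph having this graph as a minor.

Proof: Attach to $G$ a path with $\lceil\sqrt k\rceil$ vertices, one of which is a vertex of $G$. Take a second path with $\lceil\sqrt k\rceil$ new vertices, and join the two paths by $k$ distinct edges. This graph has the stated size, and contracting both paths gives the matroid $M'$ of Section 3.

Apply Lemmas 3, 2 and 1 in turn, with $\theta=1$ for Algorithm 2 and $\theta=\theta_0$ otherwise. For (b), first choose $\eta$ to satisfy (4.1) with $\theta=1/2$, and then take any $q_0\le\eta$. This gives $\theta_0\ge1/2$ and $1-\theta_0\le\eta^2$. □

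**Theorem 2.** For large $n$ and $2n\le m\le n^2/\log n$, each of the three quantities in Theorem 1 can be $\Omega(m\log n)$ on a simple graph with $n$ vertices and $m$ edges. The levels are as in Theorem 1.

Proof: Eppstein [6, Theorem 1] constructs graphs with $n_0$ vertices, $m_0$ edges and $\Omega(m_0\log n_0)$ breakpoints whenever $2n_0-3\le m_0\le\binom{n_0}2$. Take
$$N=\lfloor\log n\rfloor,\qquad n_0=\Big\lfloor\frac n{8N}\Big\rfloor,\qquad m_0=\min\Big\{\binom{n_0}2,\Big\lfloor\frac m{8N}\Big\rfloor\Big\}.$$
These values are admissible, and $m_0=\Omega(m/N)$. So there are $\Omega(m)$ breakpoints, of which we use $k=\Omega(m)$ with $k\le m/8$. The graph of Theorem 1 has at most $n$ vertices and $m/2$ edges. Add pendant vertices, and then edges, to reach $n$ and $m$. □

**Remark 1.** If $k=m_0^{1+c}$ with $c>0$, take $N=\lceil k/m_0\rceil$. Theorem 1 then gives $m=O(k)$ edges and the bound $\Omega(m^{1+c/(1+c)})$. Together with Property 1, this shows that each of the three quantities is at most $m^{1+o(1)}$ on simple graphs if and only if the number of breakpoints is.

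## 5. Lower Bounds for Matroids

Taking copies multiplies the rank, and so loses part of the exponent. For matroids we avoid this loss by a direct construction. As in Eppstein [5], it is built from many concave chains that share few lines, and the arrangement in blocks resembles the packing in [6]. The new ingredient is the weight $b$, which puts the solutions exactly on a parabola.

Let $r\ge109$ and $m\ge2r$. Put $S=\lfloor(r/109)^{1/3}\rfloor$, $p=\lfloor m/(2r)\rfloor$ and $N=4S^2$. The elements are the tuples $(d,s,i,\delta,\pi)$, where $d,s,i$ are integers and
$$0\le d<p,\quad 0\le s<3S,\quad -2S^2<i<4S^2,\quad \delta\in\{-\tfrac12,0,\tfrac12\},\quad\pi\in\{0,1\}.$$
For a large integer $\Lambda$, their weights are
$$a=s+6Sd,\qquad w=(S+1)i+S\binom s2+\Lambda(ds+3Sd^2),\qquad b=si+\delta.$$

An *index* is a triple $j=(d,x,z)$ with $0\le d<p$, $0\le z<S$, $0\le x<2S$ and $x$ even. There are $k=pS^2$ indices. We order them by the distinct numbers $t_j=d\Lambda+Sx-z$. For each index, fix numbers $\delta_{j,y}\in\{-\frac12,0,\frac12\}$, $0\le y<N$, with $\sum_y\delta_{j,y}=0$.

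There are $SN$ *slots* $(z,y)$, where $0\le z<S$ and $0\le y<N$. For each *block* $0\le d<p$ and each *stage* $0\le x<2S$, slot $(z,y)$ accepts the element
$$(d,\ z+x,\ y-zx,\ \delta,\ y\bmod2),$$
where $\delta=0$ for even $x$ and $\delta=\delta_{(d,x-1,z),y}$ for odd $x$. Let $M$ be the transversal matroid whose independent sets are those that can be assigned to distinct accepting slots.

**Lemma 4.** The matroid $M$ has rank $SN$. For each index $j$, the family $\mathcal F_j$ consists of bases $X_J$, $J\subseteq\{0,\dots,N-1\}$, with $a(X_J)=a(X_\emptyset)+|J|$. For any real $\beta$, we can choose $\kappa_j$ so that
$$\min_{|J|=l}Q_j(X_J)=Q_j(X_\emptyset)-\beta l+\sum_{y<l}\delta_{j,y}\qquad(0\le l\le N).\tag{5.1}$$
The numbers $W_j$, $\kappa_j$ and $Q_j(X_\emptyset)$ are the same for all choices of the $\delta$'s.

Proof: Let $j=(d,x,z)$. For an element of block $d'$, the coefficient of $\Lambda$ in $w-t_ja$ is
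$$(d'-d)s+3S(d'-d)^2-3Sd^2.$$
It equals $-3Sd^2$ if $d'=d$. Otherwise it is larger by at least $1$, because $s<3S$. So for large $\Lambda$, the cheapest elements accepted by any slot lie in block $d$.

Within that block, moving slot $(z',y)$ from stage $x'$ to stage $x'+1$ changes $w-t_ja$ by
$$-(S+1)z'+S(z'+x')-(Sx-z)=S(x'-x)+z-z'.$$
Since $|z-z'|<S$, the cheapest stage is $x$ if $z'<z$, and $x+1$ if $z'>z$. If $z'=z$, exactly these two stages tie.

Choose a cheapest element for every slot. Its coordinate $s$ determines $z'$ and the stage, and then its coordinate $i$ determines $y$. So the chosen elements are distinct. Hence the rank is $SN$, and these choices are exactly the members of $\mathcal F_j$. Let $X_J$ be the one in which slot $(z,y)$ is at stage $x+1$ precisely for $y\in J$.

Moving slot $(z,y)$ from stage $x$ to stage $x+1$ raises $a$ by $1$. With $s=z+x$ and $i=y-zx$, it changes $b$ by
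$$(s+1)(i-z)-si+\delta_{j,y}=y-\zeta+\delta_{j,y},\qquad\text{where }\zeta=z(z+2x+1).$$
Choose $\kappa_j$ so that $a_j(X_\emptyset)=\beta-\zeta-\frac12$. Then
$$Q_j(X_J)-Q_j(X_\emptyset)=\sum_{y\in J}\big(y+\tfrac12+\delta_{j,y}-\beta\big)-\tfrac12|J|^2.$$
The summand is nondecreasing in $y$, so $J=\{0,\dots,l-1\}$ is best among the sets of size $l$. Now (5.1) follows from $\sum_{y<l}(y+\frac12)=l^2/2$.

Finally, $a$ and $w$ do not involve $\delta$, and the $\delta$'s contribute $\sum_{z'>z}\sum_y\delta_{(d,x,z'),y}=0$ to $b(X_\emptyset)$. □

The matroid $M'$ of Section 3 has rank $4S^3+1\le r$ and at most $108pS^3+pS^2\le m/2$ elements. Adding coloops and then loops gives a transversal matroid $\hat M$ of rank $r$ with $m$ elements.

**Theorem 3.** Let $r\ge109$ and $m\ge2r$. Over matroids with $m$ elements and rank $r$, each of the following has worst case $\Theta(mr^{1/3})$: the number of rounds of Algorithm 1 or 2, the number of fixed points, and the expected number of calls of the best oracle algorithm. The lower bounds hold on transversal matroids, near every level in $(1/2,1)$.

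Proof: The upper bounds follow from Property 1 and [3]. For the lower bounds take all $\delta_{j,y}=0$, and put $v_l=a_j(X_\emptyset)+l$.

First let $\beta=\theta$. By (5.1), the least value of $\Gamma_\theta(X_J,v_l)$ with $|J|=l'$ is $\frac\theta2(l'-l-1)^2$, up to a term independent of $l'$. So $v_0,\dots,v_N$ is a ladder.

Next let $\beta=0$. Then $\min Q_j$ is attained at every $v_l$. Hence each $v_l$ is stationary, and each $(v_l,v_{l+1})$ is a gap with $h=v_l+\frac12$.

Apply Lemmas 2 and 1, noting that $kN=4pS^4=\Omega(mr^{1/3})$. □

Our last result places no restriction on the type of algorithm. The algorithm knows $\lambda$ and all means and variances, and it has unlimited computing time. It learns the matroid by *independence queries*, each of which asks whether a given set is independent.

We use the following theorem [10,12]. Two players, each holding a vector in $\{0,1\}^K$, must exchange $\Omega(K)$ bits to decide with error at most $1/3$ whether the vectors have a common $1$, even with shared random bits. Communication arguments were applied to queries for matroid intersection by Harvey [8].

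**Theorem 4.** Let $r\ge109$, $m\ge2r$ and $q_0>0$. There are fixed data $\mu_e,\sigma_e^2,\lambda$, near the level $F(q_0)$, with the following property. Any randomized algorithm that finds an optimal base of $P$ with probability at least $2/3$, for every transversal matroid of rank $r$ on these $m$ elements, makes $\Omega(mr^{1/3})$ independence queries in the worst case. The same holds for the problem $P^{q_0}$ with a fixed level.

Proof: (Construction) Let the players hold bits $\varphi_{j,l}$ and $\psi_{j,l}$, for all indices $j$ and $0\le l<S^2$. Each has $K=pS^4=\Omega(mr^{1/3})$ bits. Define $\hat M$ by
$$(\delta_{j,4l},\ \delta_{j,4l+1},\ \delta_{j,4l+2},\ \delta_{j,4l+3})=\tfrac12(-\varphi_{j,l},\ -\psi_{j,l},\ \varphi_{j,l},\ \psi_{j,l}).$$
The partial sums within such a group are $-\varphi/2$, $-(\varphi+\psi)/2$, $-\psi/2$ and $0$.

Take $\beta=0$ and $C_j=-Q_j(X_\emptyset)$. Take $L$ larger than $2|Q_j(X)|$ for all $j$ and all sets $X$ of elements of $M$. Give the added loops and coloops weight $0$. By Lemma 4, none of the weights depends on the players' bits.

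The expression in braces in (3.6) is an integer, so $Q'(X+e_j)>0$ for every base $X\notin\mathcal F_j$. By (5.1), $\min Q'=-1$ if the vectors have a common $1$, and $\min Q'\ge-\frac12$ otherwise.

Apply (3.2), with $\varepsilon$ so small that the error in (3.5) is below $1/8$ for every set of $r$ elements. Then an optimal base of $P$ has $Q'<-\frac12$ if and only if the vectors have a common $1$.

(Simulation) Elements with $\pi=0$ are accepted only by slots with even $y$, and what these slots accept depends only on $\varphi$. The same holds for $\pi=1$, odd $y$ and $\psi$. Thus $\hat M$ is the direct sum of a matroid known to the first player, a matroid known to the second, and a matroid known to both.

The players can therefore answer an independence query by exchanging two bits. They run the algorithm together and evaluate $Q'$ on its output. This decides whether the vectors have a common $1$, so the algorithm makes $\Omega(K)$ queries.

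(Fixed level) Replace $b'$ by $(1-\theta_0)b'$ before applying (3.2). By (3.3) with $u=0$, the objective of $P^{q_0}$ becomes $(1-\theta_0)Q'+O(\varepsilon)$, where $Q'$ is the function above. The same argument applies. □

**Remark 2.** Theorem 4 does not rely on long numbers. For fixed $q_0$, the numbers $\Lambda$, $L$ and $1/\varepsilon$ can be taken polynomial in $m$, by the error bounds in the Appendix. The two cases differ by $\Omega(\varepsilon^2)$ in $g$, so all data may be rounded to $O(\log m)$ bits. Also, the players can answer a rank query with $O(\log r)$ bits, so $\Omega(mr^{1/3}/\log r)$ rank queries are necessary.

## 6. Conclusion

This paper examined the alternating approach proposed in [9]. For matroids, its worst case number of subproblems has the same order as that of a complete parametric search, and no oracle algorithm does better. The chance constraint also raises the number of independence queries from $m$ to $\Omega(mr^{1/3})$, whatever the algorithm.

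For graphs the three quantities lie between $\Omega(m\log n)$ and $O(mn^{1/3})$ in the range of Theorem 2, and Theorem 1 carries over any polynomial improvement in the number of breakpoints. We have not proved a lower bound on the running time of algorithms that read the graph explicitly, nor a matching upper bound for independence queries.

## Appendix. Derivation of (3.3)-(3.5)

Write $a=a(X)$ and $b=b(X)$. Let $U\ge1$ bound $|a|$ and $|u|$, and let $\varepsilon U$ be small. The implied constants depend only on $q_0$. From (3.2),
$$E=r+q_0\varepsilon a+\gamma\varepsilon^2b,\qquad D=(1-2\varepsilon a)^{1/2}=1-\varepsilon a-\tfrac12\varepsilon^2a^2+O(\varepsilon^3U^3).$$
Since $\lambda F'(q_0)=1$ and $\lambda F''(q_0)=-q_0$, for $q=q_0+\varepsilon u/q_0$ we have
$$\lambda F(q)=\lambda F(q_0)+\frac{\varepsilon u}{q_0}-\frac{\varepsilon^2u^2}{2q_0}+O(\varepsilon^3U^3).$$
The terms of first order in $g$ cancel. With $g_0=r+q_0-\lambda F(q_0)$,
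$$\begin{aligned}g(X,q)&=g_0+\varepsilon^2\Big\{\gamma b-\frac{q_0a^2}2-\frac{ua}{q_0}+\frac{u^2}{2q_0}\Big\}+O(\varepsilon^3U^3)\\&=g_0+\gamma\varepsilon^2\big\{\Gamma_{\theta_0}(X,u)+O(\varepsilon U^3)\big\}.\end{aligned}\tag{A1}$$
For $\rho=(q_0+\gamma\varepsilon u)/2$ we have exactly
$$E+\rho D^2=r+\rho+\gamma\varepsilon^2(b-ua)=r+\rho+\gamma\varepsilon^2\big\{\Gamma_1(X,u)-\tfrac12u^2\big\}.$$
These two formulas give (3.3).

Next, $q(X)^2=q_0^2-\log(1-2\varepsilon a)$. Hence
$$q(X)=q_0+\frac{\varepsilon a}{q_0}+O(\varepsilon^2U^2),\qquad\frac{q(X)}{2D(X)}=\frac{q_0+\gamma\varepsilon a}2+O(\varepsilon^2U^2),$$
which is (3.4). Substituting $u=a+O(\varepsilon U^2)$ in (A1) gives (3.5), with error $O(\varepsilon U^3)$.
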